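# Sharp Robustness Limits for Conformal Hit Certification with Bounded, Misspecified Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

ConfHit certifies that a batch of $N$ generated candidates contains a hit by comparing it with $n$ inactive historical samples through a weighted permutation p-value. The guarantee is exact when the weights equal the density ratio, and the known robustness bound requires them to be accurate pointwise. We determine how far this requirement can be relaxed. We consider weights that are fixed in advance, have mean one and are at most $W$, and symmetric scores computed from a prediction $s(x)$. Put $\varepsilon=WN/n$.

If the weights merely balance the distribution of $s(x)$ and $\varepsilon\le 1/20$, the fully enumerated p-value exceeds its level by at most
$$8\varepsilon\Big(\sqrt N+\min\Big\{N,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big\}\Big),$$
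and this order is asymptotically attained. If the true ratio is also at most $W$, the prediction has no atoms and $\varepsilon\to0$, we find the worst-case error up to $o(1)$, with or without balance. For a fixed balanced problem of this kind, validity either persists for all $N=o(n)$ or is lost at one of the batch sizes $n^{2/3},n^{4/5},n^{6/7},\dots$, and each exponent occurs.

With $B$ uniformly sampled permutations, an example with unbiased weights has error tending to one already at $N\asymp\log B$. Finally, every test on the same data that has level $\alpha$ under balance alone has power at most $e\alpha(1+1/\varepsilon)$ against a single hit.

## 1 Introduction

Generative models propose molecules much faster than laboratories can assay them, so it is useful to know in advance that a batch contains a hit. ConfHit (Laghuvarapu, Jin and Sun, 2026) gives such a certificate without new assays. It pools the batch with inactive historical molecules and weights each possible batch by a product of density ratios.

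In practice the ratio is estimated. The robustness theorem in Section 3.3 of that paper bounds the extra error through the absolute errors of the product weights, which need not shrink as the calibration set grows. The same section recommends checking whether the weights balance the two samples, a much weaker requirement. This gap raises our question:

> *How wrong can the weights be before a hit certificate loses its level, and how does the answer depend on the batch size?*

Two features make the question specific to batches. (i) *Saturation:* a molecule enters a resampled batch at most once, so its inclusion probability is not proportional to its weight. (ii) *Pooling:* the generated molecules are themselves resampled. With correct weights the two effects cancel. With wrong weights a small bias can survive exact balance, and a large batch can detect it.

Our contributions, for bounded weights and the scores defined in Section 2, are as follows.

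- We prove a finite-sample error bound that needs no pointwise accuracy and no bound on the true ratio. We also prove a matching asymptotic lower bound under balance (Theorem 3.1).
- When the true ratio is bounded, the prediction is atomless and $WN/n\to0$, we identify the exact worst-case error (Theorem 3.2). For fixed problems we classify the critical batch sizes (Theorem 3.3).
- We show that the improvement fails for uniformly sampled permutations (Proposition 4.1), and we bound the power of every test that is valid under balance alone (Theorem 3.5).

**Related Work.** Weighted conformal inference is due to Tibshirani et al. (2019). For one test point, estimated weights are studied by Lei and Candès (2021) and Pournaderi (2026), among others. The enumerated batch p-value is also the density ratio permutation test of Kang and Nelson (2009) and Bordino and Berrett (2025). The latter paper bounds its type I error in terms of the estimation error of the ratio, as Berrett et al. (2020) do for the conditional permutation test. To our knowledge, no earlier result gives the exact worst-case error of the batch p-value, or its rate under balanced but inconsistent weights.

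We use several known ideas. The pair $(P^*,Q^*)$ below appears in Lemma 4 of Bordino and Berrett (2025), who use it to prove consistency. Our contribution is that it governs the p-value of every score. Lemma A.2 is a two-component case of the method of Han and Niles-Weed (2024). Saturation of inclusion probabilities is classical (Hájek, 1964). Thams et al. (2023) test under a shift by rejection sampling, or by product-weighted resamples of size $o(\sqrt n)$.

## 2 Problem Formulation

**Data and distributions.** We condition on all labels and on the batch containing no hit. The inactive calibration features $X_1,\dots,X_n$ are then i.i.d. from a law $P$. Independently, the generated features $X_{n+1},\dots,X_{n+N}$ are i.i.d. from a law $Q$, with $w=dQ/dP$.

The working weight $\hat w\ge0$ is a fixed function, for example one trained on independent data. Its scale does not affect the p-value, so we normalize $\mathbb E_P\hat w=1$. We assume $\hat w\le W$ everywhere and write
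$$\hat Q=\hat w P,\qquad M=n+N,\qquad \kappa=N/n,\qquad \varepsilon=W\kappa .$$

Let $s(x)$ be a fixed prediction, with all spaces standard Borel. A subscript $s$, as in $Q_s$, denotes the law of $s(X)$. A *score* $V$ is any real function of two multisets: the calibration predictions and the batch predictions. This includes the max-pooling, sum, rank-sum and likelihood-ratio scores of ConfHit. The choice $s(x)=x$ includes every symmetric score.

For an $N$-subset $S$ of the pooled data, let $V(S)$ be the score when $S$ is treated as the batch. Define
$$\mu(S)\propto\prod_{i\in S}\hat w(X_i),\qquad p=\mu\{S:V(S)\ge V(S_{\rm obs})\},\tag{1}$$
where $S_{\rm obs}$ is the actual batch. This is the non-randomized ConfHit p-value. If every product vanishes, we set $\mu(A)=1$ for every family $A$ of subsets.

**Guarantees.** Fix $\alpha\in(0,1)$. The false certification probability is
$$\mathrm{Err}(V)=\mathbb P(p\le\alpha).$$
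We call the weights *balanced* if $\hat Q_s=Q_s$. This is the population version of the balance check, applied to all functions of the prediction. It holds, for example, if $\hat w$ is an unbiased estimate of $w$ computed with an independent random seed for each molecule. The seed is then regarded as part of $X$.

We write $\beta_t(\nu_0,\nu_1)$ for the power of the most powerful level-$t$ test of $\nu_0$ against $\nu_1$. It is concave in $t$ and equals one for $t\ge1$.

## 3 Main Results

All proofs not given in this section are in Appendix A.

### 3.1 Certification: the finite-sample rate

For $\varepsilon\le1/20$, put
$$\ell=\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad \eta=\varepsilon\big(\sqrt N+\min\{N,\ell\}\big).$$

**Theorem 3.1.**

(a) *If $\varepsilon\le1/20$ and the weights are balanced, every score satisfies $\mathbb P(p\le t)\le t+8\eta$ for all $t\in[0,1]$.*

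(b) *If $\varepsilon\le 1/20$, then with or without balance every score satisfies*
$$\mathrm{Err}(V)\le\beta_{\alpha+8\eta}(\hat Q_s^N,Q_s^N).$$

(c) *There is $c_\alpha>0$ with the following property. Along any sequence $(n,N,W)$ with $W\ge2$, $N\to\infty$ and $\eta\to0$, there are balanced problems and scores for which eventually $\mathrm{Err}(V)\ge\alpha+c_\alpha\eta$.*

For fixed $N$ and $W$, balance therefore gives excess error $O(1/n)$, however large the pointwise error is. Neither term of $\eta$ can be removed. The worst-case excess has order $WN^2/n$ for $N\le\ell$, order $\varepsilon\ell$ for $\ell\le N\le\ell^2$, and order $WN^{3/2}/n$ beyond that.

**Remark (Computation).** One can sample directly from $\mu$ in polynomial time (Chen, Dempster and Liu, 1994). With $B$ such samples, the Monte Carlo p-value is $(1+\mathrm{Bin}(B,p))/(B+1)$. Its rejection probability is a nonincreasing function of $p$ with integral at most $\alpha$. By (a), its error under balance is also at most $\alpha+8\eta$.

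### 3.2 Certification: the exact worst-case error

Suppose now that $w\le W$ as well, and that $\varepsilon<1$. Define
$$\frac{dP^*}{dP}=\frac{1+\kappa w}{1+\kappa c\hat w},\qquad \frac{dQ^*}{dP}=\frac{c\hat w\,(1+\kappa w)}{1+\kappa c\hat w},\tag{2}$$
where $c>0$ makes $Q^*$ a probability measure. The mass of $Q^*$ is strictly increasing in $c$ and lies between $c/(1+c\varepsilon)$ and $c(1+\varepsilon)$. So $c$ exists, is unique, and equals $1+O(\varepsilon)$.

Since $P^*+\kappa Q^*=P+\kappa Q$, the measure $P^*$ also has mass one. The pair $(P^*,Q^*)$ has the same pooled distribution as $(P,Q)$, and the working weights are correct for it. The next theorem shows that (1) behaves as a test of the hypothesis that the batch comes from $Q^*$.

**Theorem 3.2.** *Consider any sequence of problems with $w,\hat w\le W$ and $\varepsilon\to0$.*

(a) *If $V$ depends only on the batch predictions and $G(v)=(Q_s^*)^N(V\ge v)$, then $p-G(V(S_{\rm obs}))\to0$ in probability.*

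(b) *If $P_s$ has no atoms, then, with the supremum over all scores,*
$$\sup_V\mathrm{Err}(V)=\beta_\alpha\big((Q^*_s)^N,Q_s^N\big)+o(1).$$

Balance compares $Q_s$ with $\hat Q_s$, whereas validity compares it with $Q_s^*$. To measure the difference in a balanced problem, expand
$$R_\lambda(s)=\frac{\mathbb E_Q[(1+\lambda\hat w)^{-1}\mid s]}{\mathbb E_{\hat Q}[(1+\lambda\hat w)^{-1}\mid s]}=1+\sum_{j\ge1}\rho_j(s)\lambda^j .\tag{3}$$
For complex $|\lambda|\le1/(4W)$, this function is analytic and bounded uniformly in $s$. The *order* $r$ of the weights is the first $j$ for which $\rho_j$ is not $Q_s$-a.s. constant. We set $r=\infty$ if there is no such $j$. The first coefficient is
$$\rho_1(s)=\mathbb E_{\hat Q}[\hat w\mid s]-\mathbb E_Q[\hat w\mid s].$$

**Theorem 3.3.** *Fix a problem with $w,\hat w$ bounded and $P_s$ atomless. Let $N\to\infty$ and $N/n\to0$, and write $\Phi$ for the standard normal distribution function.*

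(a) *If the weights are not balanced, then $\sup_V\mathrm{Err}(V)\to1$.*

(b) *If they are balanced of order $r<\infty$, and $N^{r+1/2}/n^r\to\gamma\in[0,\infty]$, then*
$$\sup_V\mathrm{Err}(V)\to\Phi\big(\Phi^{-1}(\alpha)+\gamma\,\mathrm{sd}_Q(\rho_r)\big).$$
*If $\gamma<\infty$ and $V=\sum_{j}f(s(X_{n+j}))$, with $f$ bounded and $\mathrm{sd}_Q(f)>0$, then*
$$\mathrm{Err}(V)\to\Phi\Big(\Phi^{-1}(\alpha)+\gamma\,\frac{\mathrm{Cov}_Q(\rho_r,f)}{\mathrm{sd}_Q(f)}\Big).$$

(c) *If they are balanced of infinite order, then $\sup_V\mathrm{Err}(V)\to\alpha$.*

In this regime, weights of finite order $r$ keep the level asymptotically for all scores if and only if
$$N=o\big(n^{2r/(2r+1)}\big).$$

**Remark (Higher-order balance).** If $\mathbb E_P[(\hat w-w)\hat w^j\mid s]=0$ for $0\le j<k$, then (3) shows that the order is at least $k$. A balance check for large batches should therefore include products of powers of $\hat w$ with functions of $s$. If all these moments vanish, $(s,\hat w)$ has the same law under $Q$ and $\hat Q$, so (1) is valid for all $n$ and $N$.

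**Remark (Max-pooling).** Under balance, (2) gives $dQ_s^*/dQ_s=1+O(\varepsilon)$. For max-pooling, $G(v)=1-(1-Q^*_s[v,\infty))^N$, which is within a factor $1+O(\varepsilon)$ of the true tail probability. By Theorem 3.2(a), this score is asymptotically valid whenever $\varepsilon\to0$. With wrong weights, the choice of score thus affects validity as well as power.

### 3.3 Design: nested testing

ConfHit computes a p-value $p_k$ for each prefix of the batch. It returns the shortest prefix $k$ with $\max_{k\le j\le N}p_j\le\alpha$, if one exists.

**Corollary 3.4.** *Suppose the weights are balanced for the inactive populations and $\varepsilon\le1/20$. With the p-values (1), the probability of returning a nonempty list without a hit is at most $\alpha+8\eta$. If the generator produces no hits, this probability equals $\mathrm{Err}(V)$ at batch size $N$, so the lower bounds above also apply to design.*

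*Proof.* Condition on the labels, and let $k_0\le N$ be the number of leading inactive candidates. An error requires $k_0\ge1$ and $p_{k_0}\le\alpha$. Apply Theorem 3.1(a) at batch size $k_0$, noting that $\eta$ increases with the batch size. For the second claim, the list is nonempty exactly when $p_N\le\alpha$. ∎

### 3.4 Robustness beyond weighted permutations

Other tests can tolerate balanced weights at larger batch sizes. The *thinned test* keeps calibration point $i$ with probability $\hat w(X_i)/W$ and then applies (1) with constant weights. This is standard rejection sampling. Part (b) below shows that its dependence on $n/W$ cannot be avoided.

**Theorem 3.5.**

(a) *Under balance, the thinned test has level $\alpha$ for all $n$, $N$ and $V$. If $\varepsilon\to0$ and $V$ depends only on the batch predictions, its p-value differs by $o_P(1)$ from the ideal p-value computed from $Q_s^N$.*

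(b) *Let $W>1$, and let the feature space be $\mathcal S\times[0,W]$, with coordinates $s$ and $\hat w$. Let $\psi$ be any test based on the inactive calibration data and the batch. Suppose $\psi$ has level $\alpha$ for every pair $Q\ll P$ under which $\hat w$, after normalization, is balanced and at most $W$.*

*Take any balanced pair with $\mathbb E_P\hat w=1$, and replace one uniformly chosen candidate by a hit from any law $Q_1$. Then $\psi$ certifies the batch with probability at most*
$$e\alpha\,(1+1/\varepsilon).$$

Suppose the hit has a higher prediction than every inactive point. The thinned max-pooling p-value is then $N/(N+n')$, where $n'\sim\mathrm{Bin}(n,1/W)$. Its power tends to one if $N\to\infty$ and $\alpha(1+1/\varepsilon)$ stays above a constant greater than one. So (b) locates the threshold up to the factor $e$, which is familiar from comparisons of i.i.d. and exchangeable models (Vovk, 2025).

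If in addition $P=Q$ and all observed weights equal one, ConfHit has $p=N/(n+N)$, whatever $W$ is. For large $W$, validity under balance therefore rules out certificates that exact weights allow.

## 4 Examples

### 4.1 Unbiased noisy weights

Let $X=(s,\xi)$ have independent coordinates under both laws. The prediction $s$ is uniform on $[0,1]$ under $P$ and has density $w=\frac12+s$ under $Q$. The noise $\xi$ is uniform on $\{\frac12,\frac32\}$ under both. Take
$$\hat w=w\,\xi,\qquad V=\sum_{j=1}^N s(X_{n+j}).$$

The weights are unbiased and balanced, although each is off by fifty percent. Here $\rho_1=w\,\mathrm{Var}(\xi)=w/4$ and $\mathrm{sd}_Q(s)=\sqrt{11}/12$. If $N\to\infty$ and $N^{3/2}/n\to\gamma<\infty$, Theorem 3.3 gives
$$\mathrm{Err}(V)\to\Phi\Big(\Phi^{-1}(\alpha)+\frac{\sqrt{11}}{48}\,\gamma\Big).$$
The ordinary sum score is asymptotically the worst score in this example.

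### 4.2 Every exponent occurs

Fix $r\ge1$. Under $P$, let $s$ and $\xi$ be independent and uniform on $[0,1]$ and $[\frac12,\frac32]$. Let $L_r$ be the degree-$r$ Legendre polynomial on the second interval, scaled so that $|L_r|\le1$. Set
$$\hat w=\xi,\qquad w=\xi+\tfrac14\,s\,L_r(\xi).$$
By orthogonality, the weights are balanced and $\rho_j=0$ for $1\le j<r$. Also $\rho_r(s)=(-1)^r s\,\mathbb E_P[\xi^rL_r(\xi)]/4$, which is not constant. The order is therefore exactly $r$.

### 4.3 Uniformly sampled permutations

The default implementation of ConfHit draws $B$ uniform permutations, giving batches $S_1,\dots,S_B$. With $S_0=S_{\rm obs}$, it uses
$$p^{\rm rand}=\frac{\sum_{b=0}^B\mu(S_b)\mathbf 1\{V(S_b)\ge V(S_0)\}}{\sum_{b=0}^B\mu(S_b)} .$$
For correct weights this is valid for every $B$; see also Harrison (2012). Theorem 3.1 does not extend to it.

**Proposition 4.1.** *For the example of Section 4.1 there is a nonempty open interval $J\subset(0,\infty)$ with the following property. If $N\to\infty$, $N/n\to0$ and $(\log B)/N\to h\in J$, then $\mathbb P(p^{\rm rand}\le\alpha)\to1$.*

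The failure occurs however fast $n$ grows. Exponential sample requirements for importance sampling are well known (Chatterjee and Diaconis, 2018), and the mechanism is that of the random energy model (Derrida, 1981). With correct weights, too few permutations can only cost power. With unbiased weights they can cost validity.

## 5 Conclusion

For the enumerated ConfHit p-value with bounded weights, pointwise accuracy can be replaced by balance at a worst-case price of order $\eta$. In fixed bounded problems with atomless predictions and $N=o(n)$, the first nonconstant coefficient in (3) determines the tolerable batch size. Sampling from $\mu$ preserves the finite-sample bound, while sampling permutations uniformly can destroy it.

**Limitations.** The weights must be fixed independently of the data used in the test. Balance concerns the inactive populations and remains an assumption. We do not determine the exact error of (1) when $\varepsilon$ stays bounded away from zero, and the constant 8 is not optimized. The failure examples are asymptotic and do not contradict the small-batch experiments of Laghuvarapu, Jin and Sun.

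## A Technical proof

The *shuffled pool* $u=(u_1,\dots,u_M)$ lists the pooled data in uniformly random order. If the working weights are proportional to the true ratio, Bayes' rule shows that the set of batch positions has law $\mu$ given $u$. We write $e_j$ for the $j$th elementary symmetric polynomial.

### A.1 Three lemmas

Let $v_1,\dots,v_M\in[0,W]$ have total $\Sigma>NW$. Let $\mu(S)\propto\prod_{i\in S}v_i$ on $N$-subsets, and put $\pi_i=\mu(i\in S)$. Let $\mu^{-i}$ be the product-weighted law on $N$-subsets of the points other than $i$. Let $\mu^{+i}$ be the law of $\{i\}$ joined with a product-weighted $(N-1)$-subset of those points. For a family $A$ of subsets, put
$$a_i=\mu^{+i}(A)-\mu^{-i}(A).$$
Neither $\mu^{-i}$ nor $a_i$ depends on $v_i$.

**Lemma A.1.** *We have*
$$\mu(A)=\mu^{-i}(A)+\pi_ia_i,\qquad \frac{Nv_i}{\Sigma+NW}\le\pi_i\le\frac{Nv_i}{\Sigma-NW},\qquad \sum_i\pi_i(1-\pi_i)a_i^2\le\frac12 .$$

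*Proof.* The identity follows by conditioning on whether $i\in S$.

The odds of $i\in S$ are $v_ie_{N-1}/e_N$, with the polynomials evaluated at the other weights. Moreover,
$$Ne_N=\sum_{|T|=N-1,\ i\notin T}\Big(\prod_{k\in T}v_k\Big)\Big(\Sigma-v_i-\sum_{k\in T}v_k\Big).$$
So the odds lie between $Nv_i/\Sigma$ and $Nv_i/(\Sigma-NW)$, which gives the bounds on $\pi_i$.

Let $\xi_i=\mathbf 1\{i\in S\}$. For $i\ne k$, $\mathrm{Cov}(\xi_i,\xi_k)$ is a nonnegative multiple of $e_{N-2}e_N-e_{N-1}^2$, evaluated at the remaining weights. This is nonpositive by Newton's inequalities. Each row of the covariance matrix sums to zero, so
$$\mathrm{Var}\Big(\sum_i a_i\xi_i\Big)\le2D,\qquad D=\sum_i\pi_i(1-\pi_i)a_i^2 .$$
Also $\mathrm{Cov}(\mathbf 1_A,\sum_ia_i\xi_i)=D$. Cauchy–Schwarz gives $D^2\le\frac14\cdot2D$. ∎

**Lemma A.2.** *Suppose $dQ/dP\le W$, and let $R=(P+\kappa Q)/(1+\kappa)$. The law $\mathbb L$ of the shuffled pool satisfies $\chi^2(\mathbb L\,\|\,R^M)\le\sum_{j\ge2}(e\kappa W)^j$.*

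*Proof.* Put $g=dQ/dR-dP/dR$. Let $b\in\mathbb R^M$ have $N$ entries $n/M$ and $n$ entries $-N/M$. The density $d\mathbb L/dR^M$ is the average of $\prod_i(1+b_{\sigma(i)}g(u_i))$ over permutations $\sigma$. Since $\mathbb E_Rg=0$ and $e_1(b)=0$, expanding the product gives
$$\chi^2=\sum_{j=2}^M(\mathbb E_Rg^2)^j\,e_j(b)^2\Big/\binom Mj .$$
As $\sum_i b_i=0$, we have $|\prod_i(1+zb_i)|^2\le\exp(|z|^2\|b\|^2)$ for complex $z$. Cauchy's estimate yields $e_j(b)^2\le(e\|b\|^2/j)^j$. Finally, $\binom Mj\ge(M/j)^j$ and
$$\frac{\|b\|^2}{M}\,\mathbb E_Rg^2=\frac{\kappa}{1+\kappa}\,\mathbb E_P\frac{(w-1)^2}{1+\kappa w}\le\kappa W.\qquad∎$$

**Lemma A.3.** *Let $\varepsilon\le1/20$, $u\sim R^M$ and $v_i=\hat w(u_i)$.*

(i) *If $A$ is determined by the pooled predictions, then $\mathbb E\,\mathrm{Var}(\mu(A)\mid\text{predictions})\le10\varepsilon$.*

(ii) *If $A$ consists of the subsets whose predictions lie in a fixed symmetric set, then $\mathrm{Var}\,\mu(A)\le10\varepsilon$.*

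*Proof.* For independent inputs, the Efron–Stein inequality gives $\mathrm{Var}\,Z\le\sum_i\mathbb E(Z-Z_i)^2$ whenever $Z_i$ does not depend on input $i$. Take $Z=\mu(A)$ and $Z_i=\mu^{-i}(A)$, working conditionally on the predictions in (i).

If $\Sigma\ge n/2$, Lemma A.1 gives $\pi_i\le2.5\varepsilon\le1/8$ and
$$\sum_i(Z-Z_i)^2=\sum_i\pi_i^2a_i^2\le2\varepsilon .$$
In all cases the sum is at most $N$. Indeed, $|Z-Z_i|\le\pi_i$ if more than $N$ weights are positive, and otherwise only indices with positive weight contribute.

Since $\mathbb E\Sigma\ge n$, Chernoff's bound gives $\mathbb P(\Sigma<n/2)\le e^{-n/(8W)}$. This event contributes at most $Ne^{-N/(8\varepsilon)}\le8\varepsilon$. ∎

### A.2 Proof of Theorem 3.1(a) and (b)

We start from a batch for which the weights are correct and replace its members one at a time, without changing any prediction.

**Coupling.** Assume balance. Draw auxiliary points $X'_1,\dots,X'_N$ i.i.d. from $\hat Q$. Given them, draw $X_{n+j}$ independently from $Q(\cdot\mid s=s(X_j'))$. By balance, the actual batch has law $Q^N$.

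Let $u$ be the shuffled pool of calibration and auxiliary points, and put $v_i=\hat w(u_i)$. Let $I_j$ be the position of $X_j'$, and let $S=\{I_1,\dots,I_N\}$. Given $u$, the distinct tuple $(I_1,\dots,I_N)$ has probability proportional to $\prod_jv_{I_j}$.

Let $\mu_j$ be the product-weighted law after the weights at $I_1,\dots,I_j$ have been replaced by $\hat w(X_{n+1}),\dots,\hat w(X_{n+j})$. The function $V$ on subsets is unchanged by these replacements. Hence
$$p=\mu_N(V\ge V(S)),$$
while $p'=\mu_0(V\ge V(S))$ is a valid p-value given $u$.

By Chebyshev's inequality, $\Sigma=\sum_iv_i\ge n/2$ except with probability $4W/n\le4\varepsilon$. Condition on such a pool. Then $NW\le\Sigma/10$, and every intermediate total weight lies in $[0.9\Sigma,1.1\Sigma]$. By Lemma A.1, all inclusion probabilities under each $\mu_j$ are at most $2.5\varepsilon\le1/8$. Each unreplaced index satisfies $\pi_i\ge Nv_i/(1.2\Sigma)$.

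**One replacement.** Fix a family $A$ determined by $u$. Let $\mathcal F_{j-1}$ record $u$ and the first $j-1$ positions and replacements. Compute $\pi_i$ and $a_i$ under $\mu_{j-1}$, so that they are $\mathcal F_{j-1}$-measurable. Put $Z_j=|a_{I_j}|\in[0,1]$. The identity in Lemma A.1 gives
$$|\mu_j(A)-\mu_{j-1}(A)|\le2.5\varepsilon Z_j .$$

Given $\mathcal F_{j-1}$, the index $I_j$ is a uniform member of a product-weighted $(N-j+1)$-subset of the unreplaced points. Applying Lemma A.1 to that smaller pool gives
$$\mathbb P(I_j=i\mid\mathcal F_{j-1})\le\frac{v_i}{\Sigma-NW}\le\frac{4\pi_i}{3N}$$
for every unreplaced $i$. Consequently,
$$\mathbb E[Z_j^2\mid\mathcal F_{j-1}]\le\frac4{3N}\cdot\frac87\cdot\frac12\le\frac1N .$$

**All replacements.** For $\theta\ge0$ and $z\in[0,1]$, we have $e^{\theta z}\le1+\theta z+e^\theta z^2$. Thus
$$\mathbb E[e^{\theta Z_j}\mid\mathcal F_{j-1}]\le\exp(\theta/\sqrt N+e^\theta/N).$$
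Taking $\theta=\log x$ for $x\ge1$ gives
$$\mathbb P\Big(\sum_jZ_j>\sqrt N+x\Big)\le(e/x)^x .$$
Choose $x=\min\{N,3\ell\}$. If $x=N$, the event is empty. If $x=3\ell$, then $\log(x/e)\ge\frac12\log\log(1/\varepsilon)$, so its probability is at most $\varepsilon$. With $\delta=2.5\varepsilon(\sqrt N+x)$, we obtain
$$\mathbb P\big(|\mu_N(A)-\mu_0(A)|>\delta\big)\le\varepsilon .\tag{4}$$

**Conclusion.** We may assume $t+\delta<1$. Let $A$ be the smallest upper level set of $V$ with $\mu_0(A)>t+\delta$. If $p'>t+\delta$, then $\{V\ge V(S)\}\supseteq A$, and so $p\ge\mu_N(A)>t$ outside the event in (4). Therefore
$$\mathbb P(p\le t)\le t+\delta+5\varepsilon\le t+8\eta .$$
This proves (a). The argument did not use $Q\ll P$.

For (b), let $\varphi$ be the conditional rejection probability given the batch predictions. Apply (a) to the law with prediction marginal $\hat Q_s$ and conditional law $Q(\cdot\mid s)$, using $\hat Q(\cdot\mid s)$ where the latter conditional law is undefined. It shows that $\varphi$ has mean at most $\alpha+8\eta$ under $\hat Q_s^N$. Its mean under $Q_s^N$ is $\mathrm{Err}(V)$, so (b) follows from the definition of $\beta$. ∎

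### A.3 Proof of Theorem 3.1(c)

**Parameters.** Let $\theta=-\log(1-\alpha)$. We use one of two choices, and may treat the corresponding subsequences separately.

| Case | $q$ | $j$ | $m$ | $g$ |
|---|---|---|---|---|
| I: $\sqrt N\ge\min\{N,\ell\}$ | $1/4$ | $\lceil N/2\rceil$ | $\lceil N/8\rceil$ | $\varepsilon/\sqrt N$ |
| II: otherwise | $\theta/(2N)$ | $1$ | $\lceil\min\{N,\ell\}/4\rceil$ | $\varepsilon$ |

In both cases $m\to\infty$ and $mg\asymp\eta$.

**Distributions.** A feature is a pair $(s,\hat w)$. Under $P$:

- with probability $1/W$, $s$ is uniform on $(0,1)$ and $\hat w=W$;
- with probability $n^{-3}$, $s$ is uniform on $(0,1)$ and $\hat w=0$;
- otherwise, $s=2$ and $\hat w=0$.

Under $Q$, $s$ is uniform on $(0,1)$, with $\hat w=0$ if $s\le q$ and $\hat w=W$ otherwise. Then $\mathbb E_P\hat w=1$, $Q\ll P$, and the weights are balanced.

Ignore the points with $s=2$. Let $K$ be the number of remaining pooled points, and let $T_0$ be the set of those with $s\le q$. By a union bound and Chernoff's bound, outside an event of probability $o(\varepsilon)$, no calibration point is of the second type and
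$$N/K=(1+o(1))\varepsilon,\qquad |T_0|=(1+o(1))qK.$$
Condition on this event and on the pooled predictions. The observed batch is a uniform $N$-subset of the $K$ points. If it contains $k$ points of $T_0$, then $\mu$ is uniform on the $N$-subsets that avoid those $k$ points.

**A tuned family.** Let $T$ consist of the $\tau$ lowest predictions, and put $A=\{S:|S\cap T|\ge j\}$. Write $F(K,\tau)$ for the uniform probability of $A$. Let $D(K,\tau)$ be $N/K$ times the probability that $N-1$ draws without replacement from $K-1$ points, of which $\tau-1$ are marked, contain exactly $j-1$ marked points. Conditioning on one point of $T$ gives
$$\begin{aligned}F(K,\tau)-F(K,\tau-1)&=D(K,\tau),\\ F(K,\tau)-F(K-1,\tau-1)&=D(K,\tau)\Big(1-\frac{\tau-j}{K-N}\Big)\ge0.\end{aligned}\tag{5}$$

For a constant $c_0>0$, choose the least $\tau$ with $F(K,\tau)\ge\alpha+c_0mg$. Since $D\le N/K\to0$, we have $F(K,\tau)\to\alpha$. In Case I, Chebyshev's inequality gives $\tau/K=\frac12+O(N^{-1/2})$. In Case II, $N\tau/K\to\theta$. In both cases $T_0\subset T$ eventually.

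Removing up to $m$ points of $T$ changes the hypergeometric mean by $O(m\varepsilon)$. This is $o(\sqrt N)$ in Case I and $o(1)$ in Case II. Apply the local normal limit for the hypergeometric law in Case I, and the Poisson limit in Case II. Throughout these removals, both differences in (5) lie between $c_1g$ and $C_1g$, with positive constants depending only on $\alpha$.

Take $c_0=c_1/2$. Since $m\to\infty$, eventually
$$F(K,\tau)\le\alpha+c_1mg,\qquad F(K-k,\tau-k)\le\alpha\quad\text{for }k\ge m .\tag{6}$$

**The score.** Set $V=0$ outside $A$. On $A$, set $V(S)=1$ if $|S\cap T_0|\ge m$, and $V(S)=2$ otherwise. This depends only on the two multisets of predictions.

If the observed score is 1, then $p=\mu(A)\le\alpha$ by (6). If it is 2, fewer than $m$ points have been removed, and
$$p=\mu(A)-\mu(V=1)\le\alpha+c_1mg-\mu(V=1).$$
It remains to show that $\mu(V=1)\gg mg$.

In Case I, $\mu(A)\to\alpha$ and $|S\cap T_0|/N\to1/4$ in $\mu$-probability. Hence $\mu(V=1)\to\alpha$.

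In Case II, $|T_0|\asymp1/\varepsilon\gg m$. Form $m$ blocks of $\lfloor N/m\rfloor$ successive draws. Until $m$ points of $T_0$ have appeared, each block contains one with conditional probability at least $c_2/m$, for a constant $c_2>0$. Therefore
$$\mu(V=1)\ge(c_2/m)^m\ge\varepsilon^{1/4+o(1)}\gg m\varepsilon .$$

Every batch in $A$ is thus certified, and $\mathrm{Err}(V)\ge\alpha+c_0mg-o(\varepsilon)\ge\alpha+c_\alpha\eta$. ∎

### A.4 Proof of Theorem 3.2

Let $\mathbb L$ and $\mathbb L^*$ be the laws of the shuffled pool under $(P,Q)$ and $(P^*,Q^*)$. The two pairs have the same mixture $R$, and $dQ^*/dP^*=c\hat w\le cW$. By Lemma A.2,
$$\mathrm{TV}(\mathbb L,R^M)+\mathrm{TV}(\mathbb L^*,R^M)=O(\varepsilon).\tag{7}$$
Under $(P^*,Q^*)$, the batch has conditional law $\mu$ given the pool.

**Part (a).** Fix a symmetric set $E$ of $N$-tuples of predictions. Let $Z$ be the $\mu$-probability that the predictions of a subset lie in $E$. Its mean under $\mathbb L^*$ is $(Q_s^*)^N(E)$. Lemma A.3(ii) and (7) give, uniformly in $E$,
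$$\mathbb E_{\mathbb L}\big|Z-(Q_s^*)^N(E)\big|=O(\sqrt\varepsilon).$$
Apply this to $\{V\ge v\}$ and $\{V>v\}$ on a finite grid of quantiles of $V$ under $(Q_s^*)^N$. By monotonicity in $v$, refining the grid gives $\sup_v|\mu(V\ge v)-G(v)|\to0$ in probability. This proves (a).

**Lower bound in (b).** Abbreviate $\beta_t=\beta_t((Q_s^*)^N,Q_s^N)$, and fix a small $\delta>0$. The likelihood ratio is symmetric and $Q_s^*$ is atomless. So there is a symmetric most powerful region $E$ of null probability $\alpha-\delta$. For $V=\mathbf 1_E$, part (a) and concavity give
$$\mathrm{Err}(V)\ge\beta_{\alpha-\delta}-o(1)\ge\beta_\alpha-\delta/\alpha-o(1).$$

**Upper bound in (b).** Let $V$ be any score. Let $\nu$ be the conditional law of the batch positions given only the pooled predictions, under $(P^*,Q^*)$. Then $p^*=\nu(V\ge V(S_{\rm obs}))$ depends only on the two samples of predictions, and it is valid under $(P^*,Q^*)$.

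Let $A$ be the smallest upper level set of $V$ with $\nu(A)>\alpha+\delta$. By Lemma A.3(i) and (7), some function $\bar Z\in[0,1]$ of the pooled predictions satisfies
$$\mathbb E_{\mathbb L^*}|\mu(A)-\bar Z|=O(\sqrt\varepsilon).$$
Since $\mathbb E_{\mathbb L^*}[\mu(A)\mid\text{predictions}]=\nu(A)$, Jensen's inequality gives the same bound for $\nu(A)-\bar Z$. Using (7) again, $\mathbb E_{\mathbb L}|\mu(A)-\nu(A)|=O(\sqrt\varepsilon)$.

If $p^*>\alpha+\delta$, then $p\ge\mu(A)$. Hence, uniformly in $V$,
$$\mathrm{Err}(V)\le\mathbb P(p^*\le\alpha+\delta)+o(1)\le\beta_{\alpha+\delta}\big((P_s^*)^n\times(Q_s^*)^N,\ P_s^n\times Q_s^N\big)+o(1).\tag{8}$$

It remains to remove the calibration factors. Let $q,q^*$ be the densities of $Q_s,Q_s^*$ with respect to $P_s$. Eventually $q\le W$ and $q^*\le2W$. Also $dP_s^*/dP_s-1=\kappa(q-q^*)$. For the squared Hellinger distance $H^2$, it follows that
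$$nH^2(P_s^*,P_s)\le n\kappa^2\,\mathbb E_P(q-q^*)^2\le6\varepsilon\,NH^2(Q_s^*,Q_s).$$

Pass to a subsequence on which $NH^2(Q_s^*,Q_s)$ either diverges or stays bounded. In the first case $\beta_\alpha\to1$, and the upper bound is trivial. In the second, $\mathrm{TV}((P_s^*)^n,P_s^n)\to0$, so (8) is at most
$$\beta_{\alpha+\delta+o(1)}+o(1)\le\beta_\alpha+\delta/\alpha+o(1).$$
Let $\delta\to0$ in both bounds. ∎

### A.5 Proof of Theorem 3.3

By (2), $Q_s^*\to\hat Q_s$ in total variation. Without balance, $NH^2(Q_s^*,Q_s)\to\infty$, and Theorem 3.2(b) gives (a).

Now assume balance, and put $\lambda=\kappa c=\kappa(1+O(\kappa))$. Equation (2) gives
$$\frac{dQ^*}{dP}-w=\frac{c\hat w-w}{1+\lambda\hat w}.$$
Condition on $s$ and divide by $\mathbb E_P[w\mid s]=\mathbb E_P[\hat w\mid s]$. With $D_\lambda(s)=\mathbb E_{\hat Q}[(1+\lambda\hat w)^{-1}\mid s]=1+O(\lambda)$, we obtain
$$\frac{dQ_s^*}{dQ_s}-1=D_\lambda(s)\,\big(c-R_\lambda(s)\big).$$
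The left side has mean zero under $Q_s$, so $c=\mathbb E_Q[D_\lambda R_\lambda]/\mathbb E_QD_\lambda$.

If $r=\infty$, then $R_\lambda$ is constant in $s$ for small $\lambda$. Thus $Q_s^*=Q_s$, which proves (c).

If $r<\infty$, the first $r$ terms of (3) are constant and cancel in $c-R_\lambda$. Uniformly in $s$,
$$\frac{dQ_s^*}{dQ_s}=1-\kappa^r(\rho_r-\mathbb E_Q\rho_r)+O(\kappa^{r+1}).\tag{9}$$
Put $\sigma=\mathrm{sd}_Q(\rho_r)$, and note that $\sqrt N\kappa^r\to\gamma$.

For finite $\gamma$, (9) and the central limit theorem show that the log-likelihood ratio of $Q_s^N$ to $(Q^*_s)^N$ is asymptotically normal with variance $\gamma^2\sigma^2$. Its limiting means under the two laws are $\pm\gamma^2\sigma^2/2$. The optimal power therefore tends to $\Phi(\Phi^{-1}(\alpha)+\gamma\sigma)$. For $\gamma=\infty$, (9) gives $NH^2\to\infty$, so the optimal power tends to one. Now apply Theorem 3.2(b).

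For the sum score, $(V-N\mathbb E_Qf)/(\sqrt N\,\mathrm{sd}_Q(f))$ is asymptotically standard normal under $Q_s^N$. By (9), under $(Q^*_s)^N$ it is asymptotically normal with variance one and mean $-\gamma\,\mathrm{Cov}_Q(\rho_r,f)/\mathrm{sd}_Q(f)$. Theorem 3.2(a) gives the stated limit. ∎

### A.6 Proof of Theorem 3.5

(a) Given their number $n'\sim\mathrm{Bin}(n,1/W)$, the retained predictions are i.i.d. from $\hat Q_s=Q_s$. They are exchangeable with the batch predictions, which proves validity. If $\varepsilon\to0$, then $N/n'\to0$ in probability. Apply Theorem 3.2(a), conditionally on $n'$, to the predictions with constant weights.

(b) Let $H$ be the law with prediction marginal $(Q_1)_s$ and weight identically $W$. For $\omega>0$, set
$$P'=\frac{P+(\omega/W)H}{1+\omega/W},\qquad Q'=\frac{Q+\omega Q_1}{1+\omega}.$$
Since $\hat wP'\propto\hat Q+\omega H$, this pair is balanced. Also $\mathbb E_{P'}\hat w>1$, so the normalized weight is at most $W$.

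To ensure absolute continuity, add $\delta Q_1$ to the numerator of $P'$ and $\delta\hat wQ_1$ to that of $Q'$, and renormalize. For small $\delta>0$ this preserves both properties. Letting $\delta\to0$ shows that $\psi$ has level $\alpha$ under $(P',Q')$.

Under $(P',Q')$, consider the event that all calibration points come from the component $P$ and exactly one candidate comes from the component $Q_1$. Its probability is
$$(1+\omega/W)^{-n}\,N\omega\,(1+\omega)^{-N}\ge N\omega\,e^{-\omega(N+n/W)}.$$
Given this event, the data have the single-hit law in the statement. The choice $\omega=1/(N+n/W)$ makes the right side $e^{-1}(1+1/\varepsilon)^{-1}$. The power times this quantity is at most $\alpha$. ∎

### A.7 Proof of Proposition 4.1

Put $\Lambda(\theta,t)=\log\mathbb E_P[\hat w^\theta e^{ts}]$ and $\Lambda(\theta)=\Lambda(\theta,0)$. The latter is strictly convex, and
$$\Lambda'(1)-\mathbb E_Q\log\hat w=\mathbb E[(\xi-1)\log\xi]>0 .$$
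So $\Lambda'(\theta)>\mathbb E_Q\log\hat w$ on some interval $(\theta_0,1)$ with $\theta_0>0$. Let $J$ be the image of this interval under the strictly increasing map $\theta\mapsto\theta\Lambda'(\theta)-\Lambda(\theta)$. Fix the $\theta$ corresponding to $h$.

Under the law proportional to $\hat w^\theta P$, the prediction has density proportional to $w^\theta$. The law $Q_s$ is a further tilt by the strictly increasing function $w^{1-\theta}$, so it has a larger mean. Choose $v$ strictly between the two means. For small $t>0$,
$$\Lambda(\theta,t)-tv<\Lambda(\theta).\tag{10}$$

Condition on the pool. For a uniform $N$-subset $S$, write $L(S)=\sum_{i\in S}\log\hat w(X_i)$. Each successive draw is uniform on the pool with at most $N=o(n)$ points removed. Since $s$ and $\log\hat w$ are bounded, the law of large numbers gives, almost surely and for all real $\theta',t'$,
$$\mathbb E\,e^{\theta'L+t'V}=\exp\{N(\Lambda(\theta',t')+o(1))\}.\tag{11}$$
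We use the unnormalized weights $e^{L(S_b)}$ in $p^{\rm rand}$.

**Denominator.** By (11) and the Gärtner–Ellis theorem, $L/N$ satisfies a large deviation principle whose rate function is the Legendre transform of $\Lambda$. This rate equals $h$ at $\Lambda'(\theta)$ and is strictly smaller just to its left. Hence, for every small $\delta>0$,
$$B\cdot\mathbb P\{L>N(\Lambda'(\theta)-\delta)\}\to\infty.$$
The sampled batches are independent given the pool. With probability tending to one, the denominator is therefore at least $\exp\{N(\Lambda'(\theta)-\delta)\}$.

**Numerator.** The observed batch contributes $\exp\{N(\mathbb E_Q\log\hat w+o_P(1))\}$. With probability tending to one, $V(S_0)\ge Nv$, and the other terms then total at most
$$U=\sum_{b=1}^Be^{L(S_b)}\mathbf 1\{V(S_b)\ge Nv\}.$$
Since $\theta<1$, subadditivity together with (10) and (11) gives, for some $c_3>0$ and all large $N$,
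$$\mathbb E\,U^\theta\le B\,\mathbb E\,e^{\theta L+t(V-Nv)}\le\exp\{N\theta(\Lambda'(\theta)-c_3)\}.$$
By Markov's inequality, there is $c_4>0$ such that the whole numerator is at most $\exp\{N(\Lambda'(\theta)-c_4)\}$ with probability tending to one. Taking $\delta<c_4$ shows that $p^{\rm rand}\to0$ in probability. ∎
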